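# Rates of asymptotic independence for the random vector $(X,X^2)$ and applications

Claude

*Autonomous unpublished manuscript*

## Abstract

For a nonnegative random variable $X$, each of $X$ and $X^2$ determines the other. Yet for certain heavy tails the sums $\sum_{i\le n}X_i$ and $\sum_{i\le n}X_i^2$ become independent in the limit. We determine how small their dependence can be. We measure it by Kendall's tau, or by the uniform distance between the joint distribution function and the product of its marginals. Its infimum over all continuous laws on $[0,\infty)$ has exact order $n^{-1/6}$. A fixed law can attain the rate $n^{-1/6}g(n)$, with $g$ slowly varying, if and only if $\sum n^{-1}g(n)^{-3/2}<\infty$. We also find the exact order in every domain of attraction. As applications we treat other pairs of sample moments, and we identify all real laws for which the sample mean and the sample variance are asymptotically independent.

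**Keywords and Phrases**

Asymptotic independence, Kendall's tau, correlation inequalities, domains of attraction, regular variation, sample moments

# 1 Introduction

Let $X,X_1,X_2,\dots$ be i.i.d., nonnegative and nondegenerate, with distribution function (d.f.) $F$ and tail $\overline F$. Put
$$S_n=\sum_{i=1}^nX_i,\qquad Q_n=\sum_{i=1}^nX_i^2 .$$
The summands $X$ and $X^2$ are perfectly dependent. Nevertheless, Omey [13, Theorem 3] showed that $S_n$ and $Q_n$ have independent limits when $\overline F$ is regularly varying with index $-\alpha$, $2\le\alpha<4$. This raises a question: how close to independent can the two sums be?

A general $F$ has no natural norming constants, so we use two measures of dependence that need none. With a prime denoting an independent copy, let
$$\Delta(U,W)=\sup_{x,y}|P(U\le x,W\le y)-P(U\le x)P(W\le y)|,$$
$$\tau(U,W)=E[\operatorname{sgn}(U-U')\operatorname{sgn}(W-W')].$$
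The second is Kendall's tau. Write $\Delta_n=\Delta(S_n,Q_n)$ and $\tau_n=\tau(S_n,Q_n)$. Our main result gives absolute constants $c,C>0$ such that, for every $n$,
$$c\,n^{-1/6}\le\inf_F\tau_n\le 8\inf_F\Delta_n\le C\,n^{-1/6},$$
where $F$ runs over the continuous d.f.'s on $[0,\infty)$. No single $F$ attains this order. For each such $F$ we have $n^{1/6}\tau_n\to\infty$, and even
$$\sum_{n\ge1}\frac1n\,(n^{1/6}\tau_n)^{-3/2}\le C .$$
This series condition is sharp.

The exponent can be guessed from the case $\overline F(x)=x^{-\alpha}$, $2<\alpha<4$. There $S_n$ fluctuates on the scale $n^{1/2}$ and $Q_n$ on the scale $n^{2/\alpha}$. The ordinary observations produce a correlation of order $n^{1/2-2/\alpha}$. The largest observations, which drive $Q_n$, move $S_n$ by the fraction $n^{1/\alpha-1/2}$ of its scale. The two effects balance at $\alpha=3$. The main task is to show that no irregular law does better.

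Asymptotic independence of a normal and a non-normal stable component is classical, see Resnick and Greenwood [16]. For $(X,X^2)$ it is used in [13], and for real $X$ in [14]. These results assume a domain of attraction and give no rate. Upper bounds for the dependence of functionals on Wiener space are given in [19].

In the other direction, Harris's inequality [10] shows that $\{S_n\le x\}$ and $\{Q_n\le y\}$ are nonnegatively correlated. Talagrand [18] made that inequality quantitative on the discrete cube, with a logarithmic loss. Eldan [6] reduced the loss for antipodal functions, and [5] treats more general product spaces. Recent sharp inequalities on the cube, in terms of other spectral quantities, are in [3], [4]. Our Proposition 1 is a bound of Talagrand's type for sums, with no logarithmic loss. This matters here, because the series condition concerns logarithmic factors. We know of no earlier determination of the order of $\Delta_n$ or $\tau_n$ in the asymptotically independent case.

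Section 2 contains general lower and upper bounds. In Section 3 we prove the results above and find the order of $\Delta_n$ in all the cases of [13, Theorem 3]. Section 4 deals with the sample mean and variance and with other sample moments. Section 5 lists some open points.

We write $RV(\alpha)$ for the functions that are regularly varying with index $\alpha$, and we use Karamata's theorem and Potter's bounds freely, cf. [2]. We put $\mu=EX$, $\mu_k=EX^k$ and $\langle x\rangle=\min(|x|,1)$. The notation $u_n\asymp v_n$ means that $u_n/v_n$ is eventually bounded away from $0$ and $\infty$. The constants $c,C$ may change from line to line.

# 2 Dependence between two partial sums

In this section only, we take $Q_n=\sum_{i\le n}X_i^\gamma$ with a fixed $\gamma>1$. Constants may depend on $\gamma$.

## 2.1 Known facts

We write $\xi\in D(\lambda)$ if $\xi$ is in the domain of attraction of a stable law of index $\lambda$. For $\xi\ge0$ and $\lambda<2$, the norming function $a\in RV(1/\lambda)$ is determined by $nP(\xi>a(n))\to1$. For $\lambda=2$ it is determined by $nE[\xi^2;|\xi|\le a(n)]\sim a^2(n)$. We take it continuous and strictly increasing. From now on $a(\cdot)$ belongs to $X$ and $b(\cdot)$ to $X^\gamma$.

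By [13, Theorems 2(iii) and 3(iii), Remark 3.1], the centred vector $(S_n/a(n),Q_n/b(n))$ converges to a vector with independent nondegenerate stable components in each of the following cases:

* **(A)** $X\in D(2)$ and $X^\gamma\in D(\lambda)$ with $1\le\lambda<2$;
* **(B)** $\gamma=2$, $X^2\in D(2)$ and $\mu_4=\infty$.

We need two inequalities of Esseen, cf. [7], [15]. If $\nu$ is a probability measure on $\mathbb R^2$ and $B$ is a product of intervals of lengths $d$ and $e$, then
$$\nu(B)\le C\,de\int_{-1/d}^{1/d}\int_{-1/e}^{1/e}|\widehat\nu(s,t)|\,dt\,ds. \tag{1}$$
If $\xi_1,\dots,\xi_n$ are independent copies of $\xi$ and $d>0$, then
$$\sup_yP\Big(y\le\sum_{i\le n}\xi_i\le y+d\Big)\le C\big(nE\langle(\xi-\xi')/d\rangle^2\big)^{-1/2}. \tag{2}$$

The two measures of dependence satisfy
$$|\tau(U,W)|\le8\Delta(U,W). \tag{3}$$
Indeed, the covariance of $\operatorname{sgn}(U-x)$ and $\operatorname{sgn}(W-y)$ is at most $4\Delta(U,W)$ in absolute value. In the definition of $\tau$, replace first the law of $(U,W)$ and then that of $(U',W')$ by the product of the marginals. Each replacement costs at most $4\Delta(U,W)$, and the final expectation is $0$.

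Finally, let $\nu_0,\nu_1$ be probability measures on $\mathbb R^2$ and let $\nu_r=r\nu_1+(1-r)\nu_0$. Differentiation in $r$ gives
$$\nu_1^{*n}-\nu_0^{*n}=n\int_0^1(\nu_1-\nu_0)*\nu_r^{*(n-1)}\,dr. \tag{4}$$
Interpolation of this kind is a standard route to correlation inequalities, cf. [11], [5].

## 2.2 Lower bounds

Let $m$ be a median of $X$, and put $Y=|X-m|$ and $Z=|X^\gamma-m^\gamma|$.

**Proposition 1** *Suppose that $a,b>0$ satisfy $nE\langle Y/a\rangle^2\le1/16$ and $nE\langle Z/b\rangle^2\le1/16$. Then*
$$\tau_n\ge\frac n{72}\,E\big[\langle Y/a\rangle\langle Z/b\rangle\big].$$

**Proof.** Put $\xi=X-X'$ and $\zeta=X^\gamma-X'^\gamma$. The vector $(\xi,\zeta)$ is symmetric, and its components have the same sign. Let $\nu_1$ be its law, and let $\nu_0$ be the average of the laws of $(\xi,\zeta)$ and $(\xi,-\zeta)$. Then
$$\nu_1-\nu_0=\tfrac14E\big[(\delta_{|\xi|}-\delta_{-|\xi|})\otimes(\delta_{|\zeta|}-\delta_{-|\zeta|})\big].$$
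The integral of $\operatorname{sgn}x\operatorname{sgn}y$ is $\tau_n$ under $\nu_1^{*n}$ and $0$ under $\nu_0^{*n}$. For $d\ge0$ we have $\operatorname{sgn}(x+d)-\operatorname{sgn}(x-d)\ge2I\{|x|<d\}$. So (4) gives
$$\tau_n\ge n\int_0^1E\,\nu_r^{*(n-1)}\big((-|\xi|,|\xi|)\times(-|\zeta|,|\zeta|)\big)\,dr. \tag{5}$$

The measure $\nu_r^{*(n-1)}$ is a mixture of the laws of $\mathbf V-\mathbf V'$, where $\mathbf V=\sum_{i<n}(X_i,\varepsilon_iX_i^\gamma)$ and the $\varepsilon_i$ are nonrandom signs. Fix these signs. Since $|\xi|\le Y+Y'$, we have $nE\langle\xi/a\rangle^2\le1/4$, and likewise $nE\langle\zeta/b\rangle^2\le1/4$. Truncation and Chebyshev's inequality then show that $\mathbf V-\mathbf V'\in[-a,a]\times[-b,b]$ with probability at least $1/2$. Hence some translate of this rectangle contains $\mathbf V$ with probability at least $1/2$.

Given $d,e>0$, cover that translate by $N\le9/(\langle d/a\rangle\langle e/b\rangle)$ disjoint half-open rectangles with sides $d$ and $e$. By the Cauchy–Schwarz inequality, $\mathbf V$ and $\mathbf V'$ fall in the same one with probability at least $1/(4N)$. Therefore
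$$\nu_r^{*(n-1)}\big((-d,d)\times(-e,e)\big)\ge\tfrac1{36}\langle d/a\rangle\langle e/b\rangle .$$
Given $X$, the point $m$ lies weakly between $X$ and $X'$ with probability at least $1/2$. In that case $|\xi|\ge Y$ and $|\zeta|\ge Z$. Now (5) gives the result. ∎

For $0<u<1$ let $q(u)=\inf\{y\ge0:P(Y>y)\le u\}$, so that $P(Y>q(u))\le u\le P(Y\ge q(u))$. When $q(u)>0$, define
$$M_k(u)=E\min(Y,q(u))^k,\qquad \rho(u)=\frac{M_{\gamma+1}(u)}{\sqrt{M_2(u)M_{2\gamma}(u)}} .$$

**Lemma 2** *Suppose that $q(u)>0$.*

*(i) If $u\le1/(32n)$, then $\tau_n\ge c\,nu\,\rho(u)$.*

*(ii) We have $\rho(u)\ge u^\theta$, where $\theta=(\gamma-1)/(2\gamma+2)$.*

**Proof.** (i) The variable $Z$ lies between $Y\max(X,m)^{\gamma-1}$ and $\gamma$ times this quantity. Also $\max(Y,m)\le\max(X,m)\le Y+m$. It follows that
$$c\,\psi(Y)\le Z\le\psi(Y),\qquad\text{where }\psi(y)=\gamma2^{\gamma-1}(y^\gamma+m^{\gamma-1}y).$$
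Put $Y_u=\min(Y,q(u))$, $a^2=EY_u^2/u$ and $b^2=E\psi^2(Y_u)/u$. Then $E\langle Y/a\rangle^2\le P(Y>q(u))+EY_u^2/a^2\le2u$, and in the same way $E\langle Z/b\rangle^2\le2u$. Moreover $Y_u\le a$ and $\psi(Y_u)\le b$. Proposition 1 and Minkowski's inequality give
$$\tau_n\ge cn\,\frac{E[Y_u\psi(Y_u)]}{ab}\ge c\,nu\,\frac{M_{\gamma+1}+m^{\gamma-1}M_2}{\sqrt{M_2M_{2\gamma}}+m^{\gamma-1}M_2}.$$
Since $\rho(u)\le1$, the last fraction is at least $\rho(u)$.

(ii) We have
$$M_2\le M_{\gamma+1}^{2/(\gamma+1)},\qquad M_{2\gamma}\le q(u)^{\gamma-1}M_{\gamma+1},\qquad u\,q(u)^{\gamma+1}\le M_{\gamma+1}.$$
Together these give $M_2M_{2\gamma}\le u^{-2\theta}M_{\gamma+1}^2$. ∎

## 2.3 Upper bounds

Put $\varphi(s,t)=E\exp(isX+itX^\gamma)$ and
$$R(a,b)=E\big[\langle(1+X)/a\rangle\,\langle(1+X)^\gamma/b\rangle\big].$$

**Proposition 3** *Let $n\ge2$, $a,b,\kappa>0$ and $0<\eta\le1$. Suppose that*
$$n(1-|\varphi(s,t)|)\ge\kappa\big(\max(a|s|,b|t|)^{1/2}-1\big),\qquad|s|,|t|\le\eta. \tag{6}$$
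*Then $\Delta_n\le C(\kappa,\eta)\,nR(a,b)$.*

**Proof.** Now let $\nu_1$ be the law of $(X,X^\gamma)$ and $\nu_0$ the product of its marginals. Put $L=\min(X,X')$ and $N=\max(X,X')$. The d.f. of $\nu_1-\nu_0$ at $(x,y)$ equals $\frac12P(L\le x<N,\,L^\gamma\le y<N^\gamma)$. By (4),
$$\Delta_n=\sup_{x,y}\frac n2\int_0^1E\,\nu_r^{*(n-1)}\big((x-N,x-L]\times(y-N^\gamma,y-L^\gamma]\big)\,dr. \tag{7}$$
Since $|\widehat\nu_0(s,t)|\le\min(|\varphi(s,0)|,|\varphi(0,t)|)$, inequality (6) also holds for $\widehat\nu_0$. By convexity it holds for each $\widehat\nu_r$. Hence
$$|\widehat\nu_r(s,t)|^{n-1}\le e^{\kappa/2}\exp\Big(-\frac\kappa4\big(\sqrt{a|s|}+\sqrt{b|t|}\big)\Big),\qquad|s|,|t|\le\eta .$$
By (1), a rectangle with sides $d,e\ge1/\eta$ has $\nu_r^{*(n-1)}$-measure at most $C(\kappa)\langle d/a\rangle\langle e/b\rangle$. Enlarge the rectangle in (7) to one with sides $(1+N)/\eta$ and $(1+N)^\gamma/\eta$. The result follows because $Ef(N)\le2Ef(X)$ for $f\ge0$. ∎

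**Lemma 4** *Suppose that (A) or (B) holds. There are $\kappa,\eta>0$ with the following properties.*

*(i) If $0<\max(|s|,|t|)\le\eta$, then $1-|\varphi(s,t)|\ge2\kappa/k$, where $k$ is the largest integer with $a(k)|s|\le1$ and $b(k)|t|\le1$.*

*(ii) For every $n$, condition (6) holds with $a=a(n)$ and $b=b(n)$.*

**Proof.** (i) As $(s,t)\to0$ we have $k\to\infty$. Since $a(k+1)\sim a(k)$ and $b(k+1)\sim b(k)$, the point $(a(k)s,b(k)t)$ eventually lies in the set $1/2\le\max(|x|,|y|)\le1$. On this set $|\varphi(x/a(k),y/b(k))|^k$ converges uniformly to a function $\exp(-c_1x^2-c_2|y|^\lambda)$ with $c_1,c_2>0$. So $|\varphi(s,t)|^k\le1-2\kappa$ for some $\kappa>0$. Now use $1-x^k\le k(1-x)$.

(ii) For $n\le k$ the right side of (6) is not positive. For $n>k$ and $\eta$ small, Potter's bounds show that $a(n)/a(k)$ and $b(n)/b(k)$ are at most $4(n/k)^2$. So $\max(a(n)|s|,b(n)|t|)^{1/2}\le2n/k$, and (i) applies. ∎

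# 3 The sum and the sum of squares

We return to $\gamma=2$. Put $p=1-\max_xP(X=x)$, so that $p=1$ for continuous $F$. The constants in the next theorem are absolute.

**Theorem 5** *(i) For every $F$ and every $n\ge1/p$ we have $\tau_n\ge c\,n^{-1/6}$.*

*(ii) For every $n$ there is a continuous $F$ with $\Delta_n\le C\,n^{-1/6}$.*

*(iii) For every $F$ we have*
$$\sum_{j:\,2^j\ge1/p}\ \max_{2^j\le n<2^{j+1}}\,(n^{1/6}\tau_n)^{-3/2}\le C .$$
*In particular, $n^{1/6}\tau_n\to\infty$ and $\sum_{n\ge1/p}n^{-1}(n^{1/6}\tau_n)^{-3/2}<\infty$.*

**Proof.** (i) Take $u=1/(32n)$. Since $P(Y>0)\ge p>u$, we have $q(u)>0$. Now apply Lemma 2, where $\theta=1/6$.

(ii) We may assume $n\ge2$. Let $F_0$ be the uniform d.f. on $[0,1]$, and let $\overline F_1(x)=x^{-5/2}$, $x\ge1$. Take
$$F=(1-\varepsilon)F_0+\varepsilon F_1,\qquad\varepsilon=\tfrac12n^{-1/6},\qquad a=n^{1/2},\qquad b=n^{2/3}.$$
Let $\varphi_i$ and $R_i$ correspond to $F_i$. Under $F_0$ the vector $(X,X^2)$ has a nonsingular covariance matrix, so $1-|\varphi_0(s,t)|\ge cs^2$ near the origin. The d.f. $F_1$ satisfies (A), with norming function $x^{4/5}$ for $X^2$. Lemma 4(i) therefore gives $1-|\varphi_1(s,t)|\ge c|t|^{5/4}$ near the origin. Hence
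$$n(1-|\varphi(s,t)|)\ge c\big(ns^2+n^{5/6}|t|^{5/4}\big)=c\big((a|s|)^2+(b|t|)^{5/4}\big),$$
and (6) holds with absolute constants $\kappa,\eta$.

Direct integration gives $R_0(a,b)\le8/(ab)$ and $R_1(a,b)\le Ca^{-1}b^{-3/4}$. Since $\varepsilon b^{-3/4}=1/(2b)$, Proposition 3 yields $\Delta_n\le Cn/(ab)=Cn^{-1/6}$.

(iii) For $2^j\le n<2^{j+1}$, apply Lemma 2(i) with $u=2^{-j-6}$. This gives $\tau_n\ge c\rho(2^{-j-6})$. So it suffices to bound the sum of
$$A_j=\big(2^{j/6}\rho(2^{-j})\big)^{-3/2}=2^{-j/4}M_2^{3/4}M_4^{3/4}M_3^{-3/2},\qquad M_k=M_k(2^{-j}),$$
over those $j\ge1$ for which $q_j=q(2^{-j})$ is positive.

We have $M_k=\int_0^1\min(q(v),q_j)^k\,dv$, and $q$ is nonincreasing. So $M_k$ lies within a factor $2$ of $\sum_{i=1}^j2^{-i}q_i^k$. Put $w_i=2^{-i}q_i^3$ and $L_j=w_1+\dots+w_j$. By the subadditivity of $x^{3/4}$,
$$M_3\ge\tfrac12L_j,\qquad M_4^{3/4}\le C\sum_{i\le j}2^{i/4}w_i,\qquad M_2^{3/4}\le C\sum_{k\le j}2^{-k/4}w_k^{1/2}.$$
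Insert these bounds, and sum first over $j\ge\max(i,k)$. As $L_j$ is nondecreasing, we obtain
$$\sum_jA_j\le C\sum_{k:\,w_k>0}2^{-k/4}w_k^{1/2}\sum_{i\ge1}w_i\,L_{\max(i,k)}^{-3/2}.$$
In the inner sum the terms with $i\le k$ add up to $L_k^{-1/2}$. The others add up to at most $\int_{L_k}^\infty x^{-3/2}dx=2L_k^{-1/2}$. Since $w_k\le L_k$, the total is at most $3C\sum_k2^{-k/4}$. ∎

Next we find the exact order for each law such that $(X,X^2)$ is in a bivariate domain of attraction. Put $V_3(x)=E[X^3;X\le x]$.

**Theorem 6** *In each of the following cases we have $\tau_n\asymp\Delta_n\asymp r_n$.*

*(i) If $\overline F\in RV(-\alpha)$ with $0<\alpha<2$, then $r_n=1$.*

*(ii) If $\overline F\in RV(-\alpha)$ with $2\le\alpha<3$, then $r_n=\sqrt{b(n)}/a(n)$.*

*(iii) If $\overline F\in RV(-\alpha)$ with $3\le\alpha<4$, then $r_n=\sqrt n\,V_3(\sqrt{b(n)})/b(n)$.*

*(iv) If $X^2\in D(2)$, then $r_n=\sqrt n/b(n)$.*

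**Proof.** Write $a=a(n)$, $b=b(n)$ and $R=R(a,b)$. The functions $E\langle Y/x\rangle^2$ and $E\langle Z/x\rangle^2$ are regularly varying with negative indices. They are $O(1/n)$ at $x=a$ and $x=b$ respectively. So Proposition 1 applies to $Ka$ and $Kb$ for a large fixed $K$, and
$$\tau_n\ge cnE[\langle Y/a\rangle\langle Z/b\rangle].$$
On $\{X\ge2m+1\}$ we have $Y\ge(1+X)/2$ and $Z\ge Y^2$. The complementary event contributes $O(1/(ab))$ to $R$. The last expectation is at least $c/(ab)$, because $X$ is nondegenerate. Thus $\tau_n\ge cnR$ in all cases.

In case (i) we have $b\sim a^2$ and $nR\ge cn\overline F(a)\ge c$. If $\mu_4<\infty$, then $nR\ge n/(ab)\ge c$ and $r_n\asymp1$. In these two situations the result follows from (3).

In the remaining situations (A) or (B) holds. Proposition 3 and Lemma 4 give $\Delta_n\le CnR$, so only the order of $nR$ remains to be found.

In case (iv) we have $\mu_3<\infty$, so $R\asymp1/(ab)$, and $a\asymp\sqrt n$. In cases (ii) and (iii) put $z=\sqrt b$. Then $n\overline F(z)\to1$ and $z=o(a)$, and
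$$R\asymp\frac{V_3(z)}{ab}+E[\langle X/a\rangle;X>z].$$
By Karamata's theorem the second term is of order $z\overline F(z)/a\sim z/(na)$. If $\alpha<3$, then $V_3(z)\asymp z^3\overline F(z)$, and the first term has the same order. If $\alpha\ge3$, then $z^3\overline F(z)=o(V_3(z))$, so the first term dominates. In that case $a\asymp\sqrt n$. ∎

**Corollary 7** *Let $g\in RV(0)$. The following are equivalent.*

*(i) Some nondegenerate $F$ on $[0,\infty)$ has $\tau_n=O(n^{-1/6}g(n))$.*

*(ii) Some continuous $F$ on $[0,\infty)$ has $\tau_n\asymp\Delta_n\asymp n^{-1/6}g(n)$.*

*(iii) $\sum n^{-1}g(n)^{-3/2}<\infty$.*

**Proof.** Clearly (ii) implies (i), and (i) implies (iii) by Theorem 5(iii). Assume (iii). Choose a positive, continuous, strictly increasing function $b(x)\sim x^{2/3}/g(x)$ on $[1,\infty)$. Let $X=\sqrt{b(1/U)}$ with $U$ uniform on $(0,1)$. Then $\overline F\in RV(-3)$ and $P(X^2>b(n))=1/n$. Moreover
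$$\mu_3=\int_1^\infty b(x)^{3/2}x^{-2}\,dx<\infty$$
by (iii). Theorem 6(iii) gives $r_n\asymp\sqrt n/b(n)\sim n^{-1/6}g(n)$. ∎

**Remarks 3.**

1) The rate $n^{-1/6}(\log n)^{\beta}$ can be attained if and only if $\beta>2/3$.

2) For the Pareto tail $\overline F(x)=x^{-\alpha}$, Theorem 6 gives the following orders.

| $\alpha$ | $2$ | $(2,3)$ | $3$ | $(3,4)$ | $4$ |
|---|---|---|---|---|---|
| $\Delta_n$ | $(\log n)^{-1/2}$ | $n^{1/\alpha-1/2}$ | $n^{-1/6}\log n$ | $n^{1/2-2/\alpha}$ | $(\log n)^{-1/2}$ |

Outside $[2,4]$ the order is $1$.

3) Some condition like $n\ge1/p$ is needed in Theorem 5(i). The whole sample equals a fixed value with probability at least $1-np$, so $\Delta_n\le np$.

# 4 Applications

## 4.1 Asymptotic independence of $\overline X$ and $s_n^2$

The sample mean $\overline X$ and the sample variance $s_n^2$ are independent only for normal samples [8], [12]. Under moment assumptions, their asymptotic independence can be read off from the central limit theorem, cf. [1]. The next theorem assumes neither moments nor regular variation. In this subsection $X$ may take negative values.

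**Theorem 8** *Let $X$ be nondegenerate.*

*(i) We have $\Delta(\overline X,s_n^2)\to0$ if and only if one of the following holds:*

* *(a) $X\in D(2)$ and $\mu_4=\infty$;*
* *(b) $\mu_4<\infty$, $E(X-\mu)^3=0$, and $X$ is not concentrated on two points.*

*(ii) If $X\ge0$, then $\Delta_n\to0$ if and only if (a) holds.*

**Proof.** Put $W_n=Q_n-S_n^2/n$, so that $\Delta(\overline X,s_n^2)=\Delta(S_n,W_n)$. This quantity does not change when $X$ is shifted. Put $V(x)=E[X^2;|X|\le x]$. Recall that $X\in D(2)$ if and only if $x^2P(|X|>x)=o(V(x))$.

*Step 1: the case $\mu_4<\infty$.* If a sequence of vectors converges to a limit with continuous marginals, then the d.f.'s converge uniformly, and so $\Delta$ converges.

For (i) take $\mu=0$, so that $W_n=Q_n-O_P(1)$. If $X^2$ is nondegenerate, the normalized vector $(S_n,W_n)$ has a normal limit with covariance $\mu_3$. If $X^2$ is constant, then $(S_n/\sqrt n,W_n-n\mu_2)$ converges to $(N,-N^2)$ with $N$ normal, and these components are dependent. A centred two-point law with $\mu_3=0$ has $X^2$ constant. This gives (b).

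For (ii), note that $\operatorname{Cov}(X,X^2)>0$ when $X\ge0$. So $\Delta_n$ has a positive limit.

*Step 2: condition (a) is sufficient.* When treating $W_n$ we take $\mu=0$. Write $a=a(n)$ and $H(x)=E\min(X^4,x^4)$. The function $H$ is continuous and increases to $\infty$, while $H(x)/x^4$ decreases to $0$. From
$$H(x)\le\varepsilon^2x^2V(x)+x^4P(|X|>\varepsilon x)$$
we see that $H(x)=o(x^2V(x))$.

Fix $k>1$. For large $n$ choose $z$ and $\ell<z$ such that
$$nH(z)=kz^4,\qquad H(\ell)=H(z)/k .$$
Then $\ell\to\infty$ and $z^4=nH(\ell)$. Since $nH(a)/a^4\to0$, we eventually have $z<a$. We claim that
$$nE[\langle X/a\rangle^2;|X|>\ell]\to0. \tag{8}$$
The range $\ell<|X|\le z$ contributes at most $nH(z)/(\ell^2a^2)=o(nV(\ell)/a^2)=o(1)$. For each $\varepsilon>0$, the range $|X|>z$ contributes at most
$$\varepsilon^2nP(|X|>z)+nP(|X|>\varepsilon a)\le k\varepsilon^2+o(1).$$
This proves (8).

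Let $X_i^*=X_i$ if $|X_i|\le\ell$. Otherwise let $X_i^*$ be an independent draw from the law of $X$ given $|X|\le\ell$. The sequence $(X_i^*)$ is independent of the sequence $(X_iI\{|X_i|>\ell\})$. With $v=E(X_1^*)^2$, it follows that
$$S^*=\sum_{i\le n}X_i^*\quad\text{and}\quad Q^*=\sum_{i\le n}\big(X_i^2I\{|X_i|>\ell\}+vI\{|X_i|\le\ell\}\big)$$
are independent.

By (8) and $nv/a^2=O(1)$, we have $nE\langle(X_1-X_1^*)/a\rangle^2\to0$. Hence $S_n-S^*-e_n=o_P(a)$ for suitable constants $e_n$. The centred sum $S_n/a$ has a nondegenerate normal limit. So the events $\{S_n\le x\}$ and $\{S^*+e_n\le x\}$ differ by a set of probability $o(1)$, uniformly in $x$.

The variable $Q_n-Q^*$ has mean $0$ and variance at most $nH(\ell)=z^4$. If $\mu=0$, then $Q_n-W_n=O_P(a^2/n)=o_P(z^2)$, because $a^2/n$ is slowly varying and $z^2/\sqrt n\to\infty$. If $m_2$ is a median of $X^2$, then for large $n$
$$E\langle(X^2-X'^2)/z^2\rangle^2\ge\frac{H(z)-4m_2^2}{8z^4}\ge\frac k{9n}.$$
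By (2) we obtain $\sup_yP(|Q_n-y|\le k^{1/4}z^2)\le Ck^{-1/4}$, with $C$ absolute. Chebyshev's inequality now shows that $\{Q_n\le y\}$ differs from $\{Q^*\le y\}$ by a set of probability at most $Ck^{-1/4}+o(1)$, uniformly in $y$. The same holds for $\{W_n\le y\}$.

Since $S^*$ and $Q^*$ are independent, the upper limits of $\Delta(S_n,Q_n)$ and $\Delta(S_n,W_n)$ are at most $Ck^{-1/4}$. Let $k\to\infty$.

*Step 3: $X\in D(2)$ is necessary.* We may assume $\mu_2=\infty$. Let $U_n$ denote $Q_n$ or $W_n$, and suppose that $\Delta(S_n,U_n)\to0$. For each $K$ the Cauchy–Schwarz inequality gives
$$\frac{S_n^2}{nQ_n}\le\frac{2nK^2}{Q_n}+\frac2n\sum_{i\le n}I\{|X_i|>K\}.$$
So the left side tends to $0$ almost surely, and $P(U_n\le Q_n\le2U_n)\to1$.

Let $y_n$ be a median of $U_n$. Then $y_n\to\infty$. Take an independent second sample, and put $A=\{U_n\le y_n,\,U_n'\le y_n\}$, so that $P(A)\ge1/4$. On $A$ we have $\sum_{i\le n}(X_i-X_i')^2\le8y_n$, outside a set of probability $o(1)$.

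We now use randomization of signs, as in [9]. Hoeffding's inequality, conditionally on the $|X_i-X_i'|$, gives
$$P(|S_n-S_n'|>x\sqrt{y_n},\,A)\le2e^{-x^2/16}+o(1).$$
By the two replacements used for (3), the left side differs from $P(|S_n-S_n'|>x\sqrt{y_n})P(A)$ by at most $4\Delta(S_n,U_n)$. Hence
$$\limsup_nP(|S_n-S_n'|>x\sqrt{y_n})\le8e^{-x^2/16},\qquad x>0 .$$
Thus $(S_n-S_n')/\sqrt{y_n}$ is tight. Its limit laws are infinitely divisible and satisfy a Gaussian tail bound. Such laws have zero Lévy measure [17, Theorem 26.1]. The convergence criterion for infinitesimal arrays gives $nP(|X-X'|>\varepsilon\sqrt{y_n})\to0$ for all $\varepsilon>0$. Therefore
$$nP(|X|>\sqrt{y_n})\to0. \tag{9}$$

Put $h(x)=E\langle X/x\rangle^2=P(|X|>x)+V(x)/x^2$. Truncation and Markov's inequality give $1/2\le P(Q_n\ge y_n)\le nh(\sqrt{y_n})$. For large $x$ let $n=\lfloor1/(4h(x))\rfloor$. Since $h$ is nonincreasing, $x>\sqrt{y_n}$. By (9),
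$$P(|X|>x)/h(x)\le4(n+1)P(|X|>\sqrt{y_n})\to0\qquad(x\to\infty).$$
Hence $X\in D(2)$. Together with Steps 1 and 2, this proves both parts. ∎

**Remark 4.** Condition (a) holds whenever $\mu_2<\infty=\mu_4$. An example is $P(X=2^j)=7\cdot8^{-j}$, $j\ge1$. For this law $X^2$ lies in no domain of attraction, so the limit theorems of [13] do not apply.

## 4.2 Other pairs of sample moments

Higher sample moments are proposed as a further topic in [13, Section 5]. The least possible dependence can be found for any two of them.

**Theorem 9** *Let $0<r_1<r_2$. The infima of $\tau(\sum X_i^{r_1},\sum X_i^{r_2})$ and of $\Delta(\sum X_i^{r_1},\sum X_i^{r_2})$ over all continuous $F$ on $[0,\infty)$ are both of exact order*
$$n^{-(r_2-r_1)/(2r_1+2r_2)}.$$

**Proof.** Replacing $X$ by $X^{r_1}$, we are in the setting of Section 2 with $\gamma=r_2/r_1$. The claimed order is $n^{-\theta}$. The lower bound follows from Lemma 2 with $u=1/(32n)$, and (3).

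For the upper bound, fix $\beta$ with $\max(2,\gamma)<\beta<\gamma+1$. Let $F_0$ be uniform on $[0,1]$ and let $\overline F_1(x)=x^{-\beta}$, $x\ge1$. Then $F_1$ satisfies (A) with $\lambda=\beta/\gamma$. Put
$$z=n^{1/(\gamma+1)},\quad\varepsilon=z^\beta/(2n),\quad a=\sqrt n,\quad b=z^\gamma,\quad F=(1-\varepsilon)F_0+\varepsilon F_1 .$$
As in the proof of Theorem 5(ii), near the origin we have $1-|\varphi_0|\ge cs^2$ and $1-|\varphi_1|\ge c|t|^{\beta/\gamma}$. Hence
$$n(1-|\varphi(s,t)|)\ge c\big((a|s|)^2+(b|t|)^{\beta/\gamma}\big),$$
and (6) holds with constants independent of $n$. Finally,
$$R(a,b)\le\frac C{ab}+\frac{C\varepsilon z^{1-\beta}}a\le\frac C{ab}.$$
Proposition 3 gives $\Delta_n\le Cn/(ab)=Cn^{-\theta}$. ∎

For example, the order is $n^{-1/4}$ for the first and third sample moments, and $n^{-1/10}$ for the second and third.

# 5 Concluding remarks

1) We have not optimized the constants. We do not know whether $n^{1/6}\inf_F\tau_n$ converges. Our lower bounds carry over to the total variation distance, which dominates $\Delta_n$, but we have not proved matching upper bounds in that metric.

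2) Nonnegativity is essential in Theorem 5, since $\tau_n=0$ for every symmetric $X$. Theorem 8 says when $\overline X$ and $s_n^2$ become independent for real $X$. The possible rates for that pair remain open.
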